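# Nearly Tight Bounds for Nonadaptive Estimation of the Number of Defective Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In group testing for complexes, a pool is positive if it contains all members of some hidden $k$-tuple. We assume that the members come from $k$ known sets of $n$ elements each, where $k\ge2$ is fixed, and we estimate the number of hidden tuples by nonadaptive randomized tests. For $k=2$ this is edge estimation with bipartite independent set queries. We show that relative error $\varepsilon$ is achievable with $(\varepsilon^{-1}\log n)^k\log\log n$ tests, up to a factor polylogarithmic in $1/\varepsilon$. The best earlier nonadaptive bound for $k=2$ was about $\varepsilon^{-5}\log^5n$. We also prove that $\Omega((\varepsilon^{-1}\log n)^k)$ tests are necessary when $n^{-1/8}\le\varepsilon\le1/(8k)$. For fixed $\varepsilon$ the double logarithm cannot be removed: the optimal test number is $\log^kn\,(\log\log n)^{1-o(1)}$. Both lower bounds hold for arbitrary pools. Finally, pools formed by independent random choices, which have optimal order for single defectives, need $\log^{2k-1-o(1)}n$ tests even for a constant-factor estimate.

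**Keywords:** group testing, complexes, edge estimation, bipartite independent set queries, nonadaptive strategy, randomization, lower bound

**AMS subject classification:** 68Q17, 68Q87, 68W20

## 1 Introduction

In some screening tasks no element is harmful by itself, and only certain combinations of elements are. Such combinations are called *complexes* [14]. Let $V_1,\dots,V_k$ be disjoint sets of $n$ elements each, called *parts*. An unknown set $E\subseteq V_1\times\dots\times V_k$ consists of $d$ complexes. A *group test* on a pool is *positive* if the pool contains all members of some complex, and *negative* otherwise. Thus a test is a *box* $Q=Q_1\times\dots\times Q_k$ with $Q_t\subseteq V_t$, and it tells whether $Q$ meets $E$. A strategy is *nonadaptive* if it prepares all tests before seeing any result.

The case $k=1$ is ordinary group testing. Damaschke and Sheikh Muhammad [9] studied the estimation of $d$ in this case, as the first stage of a search that does not know $d$. They proved that $\Omega(\log n)$ tests are needed for a constant-factor estimate if pools are formed by independent random choices, and this matches their upper bound. Their proof integrates the influence of a test along the logarithmic axis of possible values of $d$. They conjectured that other pools cannot do better, which Bshouty, Cheung, Harcos, Hatami and Ostuni [5] confirmed. We ask how much of this picture survives when the axis becomes $k$-dimensional.

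**Problem 1:** Given are $k$, $n$ and $0<\varepsilon\le1/2$. A searcher prepares $T$ tests, possibly at random, and computes a number $d'$ from the results. For every $E$ we demand that $|d'-d|\le\varepsilon d$ with probability at least $2/3$. The goal is to minimize $T$.

For $k\ge2$ these tests are well known under other names, as bipartite independent set queries ($k=2$) and colorful independence queries. Beame et al. [3] estimated $d$ for $k=2$ with polylogarithmically many adaptive queries. Dell, Lapinskas and Meeks [10] used such queries to reduce approximate counting to decision. Their adaptive bound $\varepsilon^{-2}\log^{4k+O(1)}n$ was improved to $\varepsilon^{-2}\log^{3k+O(1)}n$ in [4], and an overhead of $\log^{\Omega(k)}n$ is unavoidable [11]. Addanki, McGregor and Musco [1] gave a nonadaptive strategy for $k=2$ with $\varepsilon^{-5}\log^5n$ tests, up to lower-order factors. We are not aware of a nonadaptive lower bound for $k=2$ that grows faster than $\log n$ for fixed $\varepsilon$.

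The new difficulty is that a set of complexes has a shape besides its size. A full box with $d$ complexes can have about $\log^{k-1}d$ essentially different shapes, and only tests of a matching shape notice it. Moreover, $E$ may be a union of boxes of all these shapes. Then every test notices only a small fraction of $E$, and the searcher must add up many contributions that are individually too weak to measure.

We determine the test number up to lower-order factors. For every fixed $k\ge2$ we prove the following.

- $O(\varepsilon^{-k}\log^{c}(2/\varepsilon)\,\log^kn\,\log\log n)$ tests suffice, where $c$ depends only on $k$ (Theorem 12).
- $\Omega(\varepsilon^{-k}\log^kn)$ tests are necessary if $n^{-1/8}\le\varepsilon\le1/(8k)$ (Theorem 2).
- $\Omega(\log^kn\,\log\log n/(\log\log\log n)^k)$ tests are necessary even for an estimate within any fixed factor (Theorem 5).
- If pools are formed by independent random choices, an estimate within any fixed factor needs $\Omega(\log^{2k-1}n/(\log\log n)^{2k-2})$ tests (Theorem 6).

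Thus a double logarithm appears at $k=2$, and its exponent stays 1 in all higher dimensions. Also, the intuition of [9] that independent pools lose nothing is particular to $k=1$. For fixed $\varepsilon$ our nonadaptive strategy needs fewer tests than the adaptive ones cited above. The first three bounds also hold for colorful independence queries on hypergraphs without known parts.

The lower bounds develop the integration idea of [9] and, in Theorem 2, the coupling method of [5]. The upper bound nests Cohen's minimum-label estimator [7] $k$ times. Related sampling ideas appear in [1, 2]. The main new step is to show that the nested estimator depends on only a few complexes, and that nonadaptive tests can isolate these.

Section 2 fixes the notation, and Section 3 gives the lower bound in terms of $\varepsilon$. Section 4 treats an auxiliary inference problem, which yields the double-logarithmic factor in Section 5. Section 6 deals with independent pools. Section 7 defines the estimator, Section 8 turns it into a pooling design, and Section 9 lists open questions.

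## 2 Preliminaries

Logarithms have base 2, and $h:=\log n$. Throughout, $k\ge2$ is fixed and $n$ is large. Hidden constants may depend on $k$. The *densities* of a test $Q$ are $p_t=|Q_t|/n$, and its *volume* is $v=\prod_tp_t$. We disregard tests of volume 0.

For a fixed $\alpha>1$, an *$\alpha$-estimate* is a number $d'$ with $d\le d'\le\alpha d$ with probability at least $2/3$. In results about $\alpha$-estimates, constants may also depend on $\alpha$. Any solution of Problem 1 gives a 3-estimate after rescaling.

The literature often uses the following version.

**Problem 2:** A $k$-uniform hypergraph on $n$ vertices is hidden. A query names $k$ disjoint vertex sets and tells whether some edge has one vertex in each of them. The rest is as in Problem 1.

On a hypergraph with known parts, such a query is the disjunction of $k!$ box tests. Hence Theorems 2 and 5 carry over to Problem 2, with $\lfloor n/k\rfloor$ in the role of $n$. It matters that a query names $k$ sets: with a single pool and no known parts, polynomially many queries can be necessary [6].

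All lower bounds use two random instances $E_0$ and $E_1$ that depend on a parameter revealed to the searcher. We call them *separated* if the parameter determines a threshold such that, with probability $1-o(1)$, all correct outputs for $E_0$ lie below it and all correct outputs for $E_1$ lie above it. A successful strategy then produces result strings whose distributions have total variation distance at least $1/3-o(1)$, on average over the parameter. By averaging, some fixed choice of tests has this property too. It therefore suffices to bound this distance for fixed tests.

To compare a test with a box of side lengths $a_t$, we use the coordinates $z_t=\log(p_ta_t)$. Put $\sigma(z)=\sum_tz_t$ and $\pi(z)=\sum_t\max(z_t,0)$. Then
$$\prod_tp_ta_t=2^{\sigma(z)},\qquad\prod_t\min(1,p_ta_t)=2^{\sigma(z)-\pi(z)}.\tag{1}$$

**Lemma 1** *Let $z$ range over those points of a translate of $\mathbb Z^k$ that have a fixed coordinate sum $\sigma$. For $w\ge1$ we have*
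$$\sum_z\min(1,w2^{-\pi(z)})=O\big((1+|\sigma|+\log w)^{k-1}\big).$$

**Proof.** Since $\sum_t|z_t|=2\pi(z)-\sigma$, only $O((1+|\sigma|+r)^{k-1})$ of the points have $\pi(z)\le r$. Apply this with $r=\log w+j$ for $j=0,1,2,\dots$. Points with $\pi(z)>\log w+j$ contribute less than $2^{-j}$ each, so the resulting series is dominated by its first term. $\diamond$

## 3 The Price of Accuracy

We surround a small box by larger ones, so that almost every test that meets it is positive anyway.

**Theorem 2** *For $n^{-1/8}\le\varepsilon\le1/(8k)$, any strategy for Problem 1 needs $\Omega(\varepsilon^{-k}\log^kn)$ tests.*

**Proof.** Let $w=\lfloor1/(4k\varepsilon)\rfloor$. Choose $i_1,\dots,i_k$ independently and uniformly from $\{0,\dots,\lfloor h/8\rfloor\}$, reveal them, and put $a_t=2^{i_t}$. Form $A_t$ by $a_t$ independent uniform draws from $V_t$, and form $B_t$ by $wa_t$ further draws. At most $n^{1/4}$ draws are made in each part, so they are distinct with probability $1-o(1)$. Define
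$$E_0=\bigcup_{t=1}^kA_1\times\dots\times A_{t-1}\times B_t\times A_{t+1}\times\dots\times A_k,\qquad E_1=E_0\cup(A_1\times\dots\times A_k).$$
For distinct draws, $|E_1|/|E_0|=1+1/(kw)\ge1+4\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. Hence the instances are separated.

A test gives different results on them only if every $Q_t$ meets $A_t$ and misses $B_t$. Given the $a_t$, this has probability at most $\prod_tp_ta_te^{-wp_ta_t}$. For every $y>0$ we have $\sum_{i\in\mathbb Z}y2^ie^{-y2^i}\le3$. Averaging over the $i_t$ therefore bounds the probability by $(24/(wh))^k$. The union bound gives $T(24/(wh))^k\ge1/3-o(1)$. $\diamond$

This proof shows that with fewer tests, probably no result changes at all. To go further we need instances where many results do change, but in a way that could have happened by chance.

## 4 Hiding Extra Points among Poisson Counts

**Problem 3:** Given are finitely many independent Poisson variables $N_\tau$ with means $\lambda_\tau>0$, and $H$ disjoint sets $\mathcal T_1,\dots,\mathcal T_H$ of indices. Under one hypothesis the searcher observes all $N_\tau$. Under the other, a uniform $\ell\in\{1,\dots,H\}$ and a random set $\Omega\subseteq\mathcal T_\ell$ are chosen independently of the counts, and every $N_\tau$ with $\tau\in\Omega$ is first increased by 1. The searcher has to infer the hypothesis.

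The next lemma is an instance of the standard second moment method for mixtures, see [13].

**Lemma 3** *If always $\prod_{\tau\in\Omega}(1+1/\lambda_\tau)\le K$, then the two distributions in Problem 3 have total variation distance at most $\sqrt{K/H}$.*

**Proof.** For fixed $\Omega$ the likelihood ratio is $\prod_{\tau\in\Omega}N_\tau/\lambda_\tau$. Under the first hypothesis it has mean 1 and second moment $\prod_{\tau\in\Omega}(1+1/\lambda_\tau)\le K$. Let $G_\ell$ be its average over $\Omega$ for given $\ell$. By Jensen's inequality, $\mathbf E[G_\ell^2]\le K$. The $G_\ell$ are independent, because the $\mathcal T_\ell$ are disjoint. Thus the full likelihood ratio $G=H^{-1}\sum_\ell G_\ell$ has variance at most $K/H$. The distance equals $\mathbf E|G-1|/2$. $\diamond$

## 5 The Double-Logarithmic Factor

Fix $\alpha$, and let $A>3\alpha$ be a power of 2. A *random box* with side lengths $a_1,\dots,a_k$ is formed by $a_t$ independent uniform draws from each $V_t$. Write $\prod_ta_t=Am$. The box has $Am$ tuples, counted with multiplicity, and each of them is uniformly distributed.

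A *scatter* of intensity $m$ gives every tuple of $V_1\times\dots\times V_k$ an independent Poisson multiplicity with mean $m/n^k$. A test of volume $v$ misses it with probability $e^{-mv}$. We first bound the average influence of a random box on a test, in the presence of a scatter.

**Lemma 4** *Let $(\log a_1,\dots,\log a_k)$ be uniform on a set of $\Omega(h^k)$ integer points. Fix a test of volume $v$, and let $X$ be the number of tuples of the random box that lie in it. For $w\ge1$,*
$$\mathbf E[e^{-mv}\min(w,X)]=O\big((1+\log w)^{k-1}/h^k\big).$$

**Proof.** Given the side lengths, (1) yields $\mathbf E[X]=2^\sigma$, $\mathbf{Pr}[X>0]\le2^{\sigma-\pi}$ and $mv=2^\sigma/A$. Thus the conditional expectation is at most $e^{-2^\sigma/A}\,2^\sigma\min(1,w2^{-\pi})$. By Lemma 1, its sum over all integer points is
$$O\Big(\sum_\sigma e^{-2^\sigma/A}\,2^\sigma(1+|\sigma|+\log w)^{k-1}\Big)=O\big((1+\log w)^{k-1}\big),$$
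where $\sigma$ runs through a translate of $\mathbb Z$. $\diamond$

We now plant a random box in a scatter. Its effect on the tests can be imitated by a few scattered complexes. There are so many possible shapes that the scatter produces such imitations by itself.

**Theorem 5** *For fixed $k\ge2$ and $\alpha>1$, any nonadaptive strategy for an $\alpha$-estimate needs $\Omega(\log^kn\,\log\log n/(\log\log\log n)^k)$ tests.*

**Proof.** Fix $T\le\rho h^k$ tests, where $\rho=c_0\log h/(\log\log h)^k$ and $c_0>0$ is a small constant.

*The instances.* Choose an integer point $i$ uniformly in $[h/10,h/5]^k$, and put $m=2^{i_1+\dots+i_k}/A$. Let $E_0$ be the union of two independent scatters of intensity $m$, called the *mask* and the *background*. Reveal $i$ and the mask.

Let $H=\lceil\sqrt h\rceil$ and $g=\lceil(k+1)^2\log h\rceil+1$. For $\ell=1,\dots,H$, define *shape $\ell$* by
$$(\log a_1,\dots,\log a_k)=i+\ell g\,(1,-1,0,\dots,0).$$
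Every shape has $\prod_ta_t=Am$ and $1\le a_t\le n^{1/4}$. Obtain $E_1$ from $E_0$ by adding a random box $P$ of shape $\ell$, where $\ell$ is uniform and secret. With probability $1-o(1)$ we have $|E_0|\le3m$ and $|E_1|\ge Am$. Hence the instances are separated.

*Patterns.* Call a test *active* if it misses the mask. All other tests are positive in both instances. The *pattern* of a tuple is the set of active tests containing it. Let $N_\tau$ count the background tuples with pattern $\tau$. These are independent Poisson variables, and they determine the results on $E_0$. Denote their means by $\lambda_\tau$.

For each active test that meets $P$, select one tuple of $P$ in it. Let $\Omega$ be the set of patterns of the selected tuples. Increasing $N_\tau$ by 1 for all $\tau\in\Omega$ produces exactly the results on $E_1$.

Call a test *local* for a shape if $p_ta_t\ge h^{-k-2}$ for all $t$ and $\prod_tp_ta_t\le h$. These conditions confine every $\log(p_ta_t)$ to a fixed interval of length $(k+1)^2\log h<g$. Hence no test is local for two shapes. Let $\mathcal T_\ell$ be the set of nonempty patterns consisting of tests that are local for shape $\ell$. These sets are disjoint.

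*Four likely events.* Put $M=(\log h)^{k+2}$ and $\delta=1/(100A)$. The following probabilities refer to $i$, $\ell$, the mask and $P$.

(a) Every active test that meets $P$ is local for shape $\ell$. Indeed, a nonlocal test meets $P$ with probability at most $h^{-k-2}$, or it is active with probability at most $e^{-h/A}$. As $T\le h^{k+1}$, (a) fails with probability $o(1)$.

(b) At most $M$ tests are local for shape $\ell$. Their expected number is $O(\rho\log^kh)$, so (b) fails with probability $o(1)$.

(c) Every $\tau\in\mathcal T_\ell$ that is the pattern of a tuple of $P$ satisfies $\lambda_\tau\ge\delta(2M)^{-|\tau|}$. The expected number of tuples of $P$ with pattern $\tau$ is $A\lambda_\tau$. Hence, when (b) holds, (c) fails with probability at most
$$A\delta\sum_{\tau\in\mathcal T_\ell}(2M)^{-|\tau|}\le A\delta\big((1+1/(2M))^M-1\big)\le0.01.$$

(d) We have $\sum_{\tau\in\Omega}|\tau|=O(\rho(\log\log h)^{k-1})$. Lemma 4 with $w=1$ gives $\mathbf E|\Omega|=O(\rho)$, so $|\Omega|\le\log h$ with probability $1-o(1)$. In that case, an active test containing $X$ tuples of $P$ belongs to at most $\min(\log h,X)$ members of $\Omega$. Lemma 4 with $w=\log h$ and Markov's inequality now give (d), with a suitable constant, with probability at least $0.99-o(1)$.

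*Conclusion.* If all four events hold, then $\Omega\subseteq\mathcal T_\ell$ and
$$\log\prod_{\tau\in\Omega}(1+1/\lambda_\tau)\le\log(4M/\delta)\sum_{\tau\in\Omega}|\tau|=O\big(\rho(\log\log h)^k\big)\le\tfrac14\log h$$
for small enough $c_0$. If one of them fails, replace $\Omega$ by the empty set. This changes the results with probability at most $0.02+o(1)$.

Given $i$ and the mask, $\Omega$ is independent of the background. So Lemma 3 applies with $K=h^{1/4}$. The average total variation distance is therefore at most $0.02+o(1)+h^{-1/8}$, which is too small. $\diamond$

## 6 Independent Pools

Extending the model of [9], we say that a strategy uses *independent pools* if it works as follows. For each test it chooses probabilities $p_1,\dots,p_k$, possibly at random. It then puts each element of $V_t$ in that pool with probability $p_t$, independently for all elements and all tests.

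**Theorem 6** *For fixed $k\ge2$ and $\alpha>1$, any nonadaptive strategy with independent pools needs $\Omega(\log^{2k-1}n/(\log\log n)^{2k-2})$ tests for an $\alpha$-estimate.*

**Proof.** By averaging we may fix the probabilities. Let $A>\alpha$ be a power of 2. Choose an integer $J\in[h/8,h/4]$ uniformly and reveal it. Take $H$ distinct vectors $i$ of $k$ nonnegative integers with sum $J$, where $H=\Theta(h^{k-1})$ does not depend on $J$. Put $m=H2^J/A$.

Let $E_0$ consist of $m$ pairwise disjoint complexes. Obtain $E_1$ by adding, for each of the vectors $i$, a full box with side lengths $2^{i_t}$ on unused elements. Then $|E_1|=(1+A)m$, so the instances are separated.

Consider a test, and put $v=\prod_tp_t$ and $x=mv$. It is negative on $E_0$ with probability $\nu=(1-v)^m\le e^{-x}$. On $E_1$ it is negative with probability $\nu(1-\delta)$, where $\delta$ is the probability of meeting an added box. By (1) and Lemma 1, with $2^\sigma=Ax/H$,
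$$\delta=O\big((x/H)(\log H+|\log x|)^{k-1}\big).$$
The Kullback–Leibler divergence between the two result distributions is at most their $\chi^2$-divergence, which is at most $\nu\delta^2/(1-\nu)\le\delta^2/(e^x-1)$.

The value $x$ doubles when $J$ grows by 1. Hence the average of this bound over $J$ is $O(h^{-1}H^{-2}\log^{2k-2}H)$. Given $J$, the results are independent, so the divergences add. By Pinsker's inequality their sum must be $\Omega(1)$ on average. Thus $T=\Omega(hH^2/\log^{2k-2}H)$. $\diamond$

## 7 An Estimator That Depends on Few Complexes

In this section we ignore the tests and work with $E$ directly. Assume $d\ge1$. For an integer $q\ge2$, to be chosen later, put
$$R=2q,\qquad C=2^{k+1},\qquad L=C^2q.$$
Give every element $x$ independent *labels* $U^1(x),\dots,U^R(x)$, exponentially distributed with mean 1.

A *prefix* is a tuple $a\in V_1\times\dots\times V_t$, where $0\le t\le k$. For $F\subseteq E$ we define $Z_F(a)$ by backward induction on $t$. If $t=k$, let $Z_F(a)$ be 1 for $a\in F$ and 0 otherwise. If $t<k$, let
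$$Z_F(a)=(R-1)\Big/\sum_{r=1}^R\ \min_{x\in V_{t+1}}\frac{U^r(x)}{Z_F(a,x)},\tag{2}$$
with the conventions $1/0=\infty$ and $1/\infty=0$. Each step is the estimator of [7], applied to weights that are themselves estimates.

We write $Z=Z_E$ and $Y=Z(\emptyset)$. Let $d(a)$ be the number of complexes extending $a$. In what follows, prefixes are assumed to have $d(a)>0$.

Put $S(a)=\sum_xZ(a,x)$, and let $x^r(a)$ attain the $r$th minimum in (2) for $F=E$. Conditional on the labels in $V_{t+2},\dots,V_k$, the usual properties of exponential variables give two facts:

- The $r$th minimum equals $\xi^r/S(a)$, where the $\xi^r$ are independent and exponential with mean 1.
- The minimizer $x^r(a)$ equals $x$ with probability $Z(a,x)/S(a)$.

**Lemma 7** *Let $W$ be $Z(a)/d(a)$ or $S(a)/d(a)$. Then $\mathbf E[W]=1$, and both $\mathbf E[W^q]$ and $\mathbf E[W^{-q}]$ are at most $2^{kq}$. Consequently,*
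$$\mathbf{Pr}[W<1/C]\le2^{-q},\qquad\mathbf E[W^j;\,W>C]\le C^j2^{-q}\quad(j=1,2).$$

**Proof.** We have $Z(a)=S(a)(R-1)/\Gamma$, where $\Gamma=\sum_r\xi^r$ is gamma distributed with shape $R$ and independent of $S(a)$. The factor $(R-1)/\Gamma$ has mean 1. Its moments of order $q$ and $-q$ are
$$\frac{(R-1)^q}{(R-1)\cdots(R-q)}\le2^q\qquad\text{and}\qquad\frac{R\cdots(R+q-1)}{(R-1)^q}\le2^q.$$
Moreover, $S(a)/d(a)$ is a convex combination of the values $Z(a,x)/d(a,x)$, and both powers are convex functions. Backward induction proves the moment bounds. The last assertions follow from Markov's inequality. $\diamond$

For $\mathbf r=(r_1,\dots,r_k)\in\{1,\dots,R\}^k$, the *witness* with index $\mathbf r$ is the complex $e$ defined by $e_t=x^{r_t}(e_1,\dots,e_{t-1})$. There are at most $R^k$ witnesses.

**Lemma 8** *For $F\subseteq E$ we have $Z_F(\emptyset)\le Y$, with equality if $F$ contains all witnesses.*

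**Proof.** Formula (2) is monotone in the values $Z_F(a,x)$, so $Z_F\le Z$ everywhere. If $F$ contains all witnesses, equality on their prefixes follows by backward induction. Indeed, for such a prefix $a$, every $(a,x^r(a))$ is again a prefix of a witness, so no minimum in (2) changes. $\diamond$

Next we locate the witnesses. Define
$$\mu_t(a)=d(a_1,\dots,a_t)/d(a_1,\dots,a_{t-1}).$$
A prefix $a$ of length $t$ is *light* for $(r_1,\dots,r_t)$ if $U^{r_i}(a_i)\le L\mu_i(a)$ for all $i\le t$. This has probability at most $L^td(a)/d$. Hence, for each index vector, the expected number of light prefixes of length $t$ is at most $L^t$.

**Lemma 9** *With probability $1-O(q^{2k-1}2^{-q})$, every witness is light for its own index.*

**Proof.** Call a prefix $a$ of length $t<k$ *irregular* if, for some $r$, the element $x=x^r(a)$ has $U^r(x)>Ld(a,x)/d(a)$. Since $U^r(x)=\xi^rZ(a,x)/S(a)$, this requires
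$$\xi^r>q,\qquad\text{or}\qquad S(a)<d(a)/C,\qquad\text{or}\qquad Z(a,x)>Cd(a,x).$$
For fixed $r$, each of the first two events has probability at most $2^{-q}$. By Lemma 7, the third occurs without the second with probability at most
$$\frac C{d(a)}\sum_x\mathbf E[Z(a,x);\,Z(a,x)>Cd(a,x)]\le C^22^{-q}.$$
So $a$ is irregular with probability $O(R2^{-q})$.

Irregularity depends only on labels in $V_{t+1},\dots,V_k$, and lightness only on labels in $V_1,\dots,V_t$. Thus the expected number of irregular prefixes that are light for some index is $O((RL)^{k-1}R2^{-q})$. If there is none, the assertion follows by induction along each witness, starting from the empty prefix. $\diamond$

## 8 A Nearly Optimal Pooling Design

### 8.1 Isolating the Witnesses

For every index $\mathbf r$ and all integers $j_t$ with $n^{-k}\le2^{j_t}\le2L$, form the box
$$Q(\mathbf r,j)=\prod_t\{x\in V_t:\ U^{r_t}(x)\le2^{j_t}\}.$$
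These boxes share their labels, so they are far from independent. By Theorem 6, some dependence is necessary.

Let $s\ge1$ be an integer, called the *effort*. A *thinning* of a box keeps each element of the first $k-1$ parts with probability $1/(4s)$, and each element of $V_k$ with probability $1/(48L)$, all independently. We take $96qL(4s)^{k-1}$ independent thinnings of every $Q(\mathbf r,j)$.

Let $F_s$ be the set of complexes that are the only complex in at least one of these thinned boxes. Put $Y_s=Z_{F_s}(\emptyset)$.

**Lemma 10** *There is $\Lambda=O(q^{3k})$ such that, for $1\le s\le2^q$,*
$$0\le Y_s\le Y,\qquad\mathbf E[Y-Y_s]\le\Lambda d/s,\qquad\mathbf E[(Y-Y_s)^2]\le\Lambda d^2/s.$$

**Proof.** Fix $\mathbf r$. The *home* of a complex $e$ is the box $Q(\mathbf r,j)$ with $L\mu_t(e)\le2^{j_t}<2L\mu_t(e)$ for all $t$. A light complex lies in its home. We count the pairs $(e,e')$ of distinct complexes where $e$ is light and $e'$ lies in the home of $e$.

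A complex $e$ is light with probability at most $L^k/d$. Suppose that $e'$ differs from $e$ exactly on a set $I$ of coordinates. Given that $e$ is light, $e'$ lies in its home with probability at most $\prod_{t\in I}2L\mu_t(e)$. For fixed $e'$ and $I$ we have
$$\sum_{e:\ e_t=e'_t\text{ for }t\notin I}\ \prod_{t\in I}\mu_t(e)\le1.\tag{3}$$
Indeed, $\mu_t(e)$ depends only on $e_1,\dots,e_t$ and sums to 1 over $e_t$. Summing out the coordinates in $I$ in decreasing order gives (3).

Now sum over the $d$ choices of $e'$ and over $I$. The expected number of pairs is at most $L^k(1+2L)^k$. So, except with probability $O(q^{2k}/s)$, no light complex has more than $s$ other complexes in its home.

Complexes that differ from a light $e$ only in the last coordinate admit a better bound. Since $\mu_k(e)=1/d(e_1,\dots,e_{k-1})$, their number in the home of $e$ is binomial with mean at most $2L$. By the Chernoff bound it exceeds $12L$ with probability at most $2^{-12L}$. Hence this happens for some light $e$ with probability at most $L^k2^{-12L}$.

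Suppose that both bounds hold and that the witness $e$ with index $\mathbf r$ is light. A thinning of its home keeps $e$ with probability $(4s)^{-(k-1)}/(48L)$. Given that, it keeps some other complex with probability at most $s/(4s)+12L/(48L)=1/2$. Therefore $e\notin F_s$ has probability at most $\exp(-q)$.

Take the union bound over the $R^k$ indices and apply Lemmas 8 and 9. As $s\le2^q$, we obtain $\mathbf{Pr}[Y_s\ne Y]=O(q^{3k}/s)$. Finally, for $j=1,2$, Lemma 7 gives
$$\mathbf E[(Y-Y_s)^j]\le(Cd)^j\big(\mathbf{Pr}[Y_s\ne Y]+2^{-q}\big).\qquad\diamond$$

### 8.2 Reading Isolated Complexes

Identifying an isolated complex would cost $\Theta(\log n)$ tests. However, (2) does not need identities. It only needs the labels, and the knowledge which elements coincide. Short random names provide this, by means of standard bit tests as in [8].

**Lemma 11** *Let $B\ge2$ boxes be given, and let every element carry a known string of $b$ bits. Then $O(B(b+\log B))$ nonadaptive tests reveal the following with probability at least $0.99$: which boxes contain exactly one complex, the strings of the members of these complexes, and which of these members coincide.*

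**Proof.** Append to each string a uniformly random name of $\lceil2\log(2kB)\rceil+7$ bits. For every box, part $t$ and bit position, perform two tests. They restrict the $t$th side of the box to the elements with bit 0 and with bit 1, respectively. Accept the box if exactly one test of every pair is positive. A box with one complex is accepted, and the results spell out the strings and names of its members. A box without complexes is rejected.

For the analysis, select before naming the complex in each box that has exactly one, and two distinct complexes in each box that has more. The at most $2kB$ elements involved receive distinct names with probability at least $0.99$. In that case every box with several complexes is rejected, and equal names mean equal elements. $\diamond$

### 8.3 Distributing the Effort

A bias below $\varepsilon d$ requires effort about $1/\varepsilon$, and a small variance requires about $\varepsilon^{-2}$ runs. Spending the full effort in every run would give the factor $\varepsilon^{-k-1}$. The multilevel Monte Carlo method [12] saves one factor $1/\varepsilon$ and thereby meets the exponent in Theorem 2.

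**Theorem 12** *For fixed $k\ge2$ and all $0<\varepsilon\le1/2$, Problems 1 and 2 can be solved with $O(\varepsilon^{-k}\log^c(2/\varepsilon)\log^kn\,\log\log n)$ nonadaptive tests, where $c$ depends only on $k$.*

**Proof.** If $\varepsilon<1/n$, test all tuples individually. Assume from now on that $\varepsilon\ge1/n$. For $d=0$ the strategy below outputs 0, so we may also assume $d\ge1$.

*Parameters.* In Lemma 10 take $\Lambda=c_1q^{3k}$ with a constant $c_1\ge4^k$. Put $\ell^*=\lceil\log(100\Lambda/\varepsilon)\rceil$ and $q=2\lceil\log(1/\varepsilon)\rceil+q_0$. Here the constant $q_0$ is large enough that $\ell^*\le q$.

*The estimate.* A *run of level $\ell$* draws fresh labels and thinnings. It computes $D_0=Y_1$ if $\ell=0$, and $D_\ell=Y_{2^\ell}-Y_{2^{\ell-1}}$ otherwise, using the same labels for both terms. Lemma 10 and $\mathbf E[Y^2]\le4^kd^2$ give $\mathbf E[D_\ell^2]\le6\Lambda d^22^{-\ell}$.

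For $\ell=0,\dots,\ell^*$ perform
$$N_\ell=\lceil6000\,\Lambda(\ell^*+1)2^{-\ell}\varepsilon^{-2}\rceil$$
independent runs of level $\ell$. Average their values at each level, and add the averages. The expectations telescope to $\mathbf E[Y_{2^{\ell^*}}]$, which is within $\varepsilon d/100$ of $d$. The variance is at most $\varepsilon^2d^2/1000$. By Chebyshev's inequality, the sum is within $0.51\,\varepsilon d$ of $d$ with probability at least $0.99$.

Since $q=O(h)$, each exponent $j_t$ has $O(h)$ possible values. The total number of thinned boxes is therefore
$$B=q^{O(1)}h^k\sum_{\ell=0}^{\ell^*}N_\ell\,2^{\ell(k-1)}=q^{O(1)}\varepsilon^{-k}h^k,$$
where we used $k\ge2$.

*Finite precision.* Round all labels up to integer powers of $1+\gamma$, where $\gamma=\varepsilon/(1000k(\ell^*+1))$. Use the rounded labels only for evaluating (2), and leave the boxes unchanged.

The value $Z_F(\emptyset)$ is nonincreasing in every label, and it is homogeneous of degree $-1$ in the labels of each part. So rounding lowers any $Y_s$ by at most $k\gamma Y$. The expected absolute change of the output is at most $k\gamma(\ell^*+1)d=\varepsilon d/1000$. By Markov's inequality the change is below $\varepsilon d/4$ with probability at least $0.99$.

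All runs together draw at most $n^4$ labels, so with probability $1-o(1)$ they all lie in $[n^{-5},n]$. The $R$ rounded labels of an element then fit in $b=O(q(q+\log h))$ bits.

*The tests.* Apply Lemma 11 to all thinned boxes, treating the elements of different runs as different. With probability at least $0.99$ we learn every required $F_s$ up to renaming, together with its rounded labels. This suffices to evaluate (2). The total failure probability is at most $0.03+o(1)$, and the number of tests is
$$O(B(b+\log B))=q^{O(1)}\varepsilon^{-k}h^k\log h.$$
All tests depend only on labels, thinnings and names. Hence the strategy is nonadaptive.

*Problem 2.* In each run, first assign every vertex independently and uniformly to one of $k$ parts. Regard the edges with one vertex in each part as the complexes. Their number is at most $d$ and has expectation $\kappa d$, where $\kappa=k!/k^k$. All error bounds above remain valid in terms of $d$, and now $\mathbf E[Y]=\kappa d$. Use the accuracy $\kappa\varepsilon$ and divide the output by $\kappa$. $\diamond$

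## 9 Conclusions and Open Questions

For fixed $k\ge2$ and $n^{-1/8}\le\varepsilon\le1/(8k)$, estimating the number of complexes nonadaptively takes $(\varepsilon^{-1}\log n)^k$ tests, up to a factor $\log\log n$ and a power of $\log(1/\varepsilon)$. Integration over logarithmic axes explains this main term. In contrast to the case of single defectives, it does not give the full answer, and independent pools fall well short of it.

Our bounds do not match up to a constant factor. For fixed $\varepsilon$, a gap of $(\log\log\log n)^k$ remains between Theorems 5 and 12. We conjecture that the upper bound has the right order. The loss arises in our proof because the background has to imitate entire patterns, although the searcher observes only their union.

For small $\varepsilon$ we do not know whether the factor $\log\log n$ must multiply $\varepsilon^{-k}$, or only a lower power of $1/\varepsilon$. We have made no attempt to optimize the exponent $c$.

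Finally, adaptive strategies depend only quadratically on $1/\varepsilon$ [10], whereas Theorem 2 forces the $k$th power in one stage. For $k\ge3$ it would be interesting to know how many stages are needed to reach the quadratic dependence.

## References

[1] R. Addanki, A. McGregor, C. Musco. Non-adaptive edge counting and sampling via bipartite independent set queries, *ESA 2022*, arXiv:2207.02817

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling, *FOCS 2011*

[3] P. Beame, S. Har-Peled, S. Natarajan Ramamoorthy, C. Rashtchian, M. Sinha. Edge estimation with independent set oracles, *ACM Trans. Algorithms* 16 (2020), arXiv:1711.07567

[4] A. Bhattacharya, A. Bishnu, A. Ghosh, G. Mishra. Faster counting and sampling algorithms using colorful decision oracle, *STACS 2022*

[5] N.H. Bshouty, T.M. Cheung, G. Harcos, H. Hatami, A. Ostuni. A tight lower bound on non-adaptive group testing estimation, arXiv:2309.10286

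[6] X. Chen, A. Levi, E. Waingarten. Nearly optimal edge estimation with independent set queries, *SODA 2020*, arXiv:1907.04381

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability, *J. Comput. Syst. Sci.* 55 (1997), 441–453

[8] G. Cormode, S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically, *ACM Trans. Database Systems* 30 (2005), 249–278

[9] P. Damaschke, A. Sheikh Muhammad. Bounds for nonadaptive group tests to estimate the amount of defectives, *COCOA 2010*, *LNCS* 6509, 117–130

[10] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle, *SIAM J. Comput.* 51 (2022)

[11] H. Dell, J. Lapinskas, K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs, *ICALP 2024*

[12] M.B. Giles. Multilevel Monte Carlo path simulation, *Operations Research* 56 (2008), 607–617

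[13] Yu.I. Ingster, I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer (2003)

[14] D.C. Torney. Sets pooling designs, *Annals of Combinatorics* 3 (1999), 95–101
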